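\documentclass[aps,prb,reprint,superscriptaddress]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A sharp gap-closing transition in random $k$-local spin Hamiltonians of fixed locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $L$ spins coupled by all Pauli strings of weight $k$, with independent Gaussian coefficients. In the normalization of Dowarah, their mean is set by $\mu<0$ and their spread by $\sigma$. For every fixed $k\ge2$ and all $\sigma=o(L^{-1/2})$, we prove that the energy gap above the ground state (the ground doublet for even $k$) equals $2k|\mu|(1-\sigma/\sigma_c)_+$ up to an error that vanishes in probability. Here $\sigma_c=|\mu|\sqrt{k3^k/(2L\log L)}$. The transition at small locality is therefore sharp, it has the same exponent $1$ for every fixed $k$, and it occurs far below the proposed scale $\sigma\sim|\mu|$. It is driven by the spin with the weakest local field. The main step is a gap-stability theorem for product states under dense Gaussian $k$-body interactions with small one-body part, whose root-mean-square strength per site is $O(1/\sqrt{\log L})$. That theorem needs no symmetry, no sign condition and no absolute summability.
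\end{abstract}
\maketitle

\section{Introduction}

Whether a spectral gap survives a weak extensive perturbation is a basic question of quantum many-body physics. For product states the answer is known to be yes when the norms of the terms touching each site have a small sum \cite{Yarotsky,BDL,BHM,DRS}. Disordered all-to-all systems lie outside this theory. Their couplings are only square summable, and the sum of norms at a site grows as a power of the system size. Gap results beyond the summable case rely on special structure, such as that of the quantum random energy model \cite{MW} or a Lee--Yang property \cite{RT}. For generic random Pauli Hamiltonians, rigorous work has addressed the density of states \cite{ES}, the leading order of the ground energy \cite{BKM,Mourrat}, high temperature \cite{NA} and short times \cite{LTC}. These results do not resolve individual levels at the bottom of the spectrum.

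Dowarah \cite{Dowarah} recently proposed a simple setting for this question: give the couplings of the random $k$-local Pauli Hamiltonian a nonzero mean $\mu$, and ask how much disorder $\sigma$ closes the resulting gap. From deformed random matrices and exact diagonalization, that work predicts a sharp transition with quadratic closing when $k\gg\sqrt L$. For $k\ll\sqrt L$ it predicts a crossover at $\sigma\sim|\mu|$ with no sharp threshold. It leaves open whether the physically relevant localities $k=2,3$ have any universal gap scaling.

In this work we answer that question for every fixed $k\ge2$. In the range $\sigma=o(L^{-1/2})$ we determine the limiting gap exactly. It vanishes linearly at an explicit threshold of order $|\mu|/\sqrt{L\log L}$. In the polarized state each spin feels a uniform field plus a small Gaussian field, and the gap closes when the Gaussian field first cancels the uniform one at some site. This is a rare-event effect in the spirit of Griffiths \cite{Griffiths}. Its classical counterpart was found with the cavity method by Franz, Nicoletti and Ricci-Tersenghi \cite{FNR}, who traced the soft modes of vector spin glasses to sites with small cavity field. Takahashi and Matsuda \cite{TM} reported a different Griffiths-like effect in numerics on the transverse-field Sherrington--Kirkpatrick model.

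The difficult part is to show that no other level comes down first. We prove a general stability theorem, for interactions of root-mean-square strength $O(1/\sqrt{\log L})$ per site with small one-body part, by showing that the Gibbs state at inverse temperature of order $\log L$ is almost pure. The proof uses space-time cells as in Ref.~\cite{Yarotsky}, cancellation between replicas as in Ref.~\cite{Kliesch}, and Gaussian integration by parts as in the cavity method \cite{Talagrand}. Expansions for square-summable disorder were developed at high temperature in Refs.~\cite{ALR,FZ,Zlokapa,NA} and at short times in Ref.~\cite{LTC}. To reach low temperature we let the normalizing partition function change as a cluster grows, so that it is never differentiated.

Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results and has two parts. Part I proves the stability theorem, and Part II derives the gap formula. The supporting estimates are proved in the appendices.

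\section{Model and definitions}\label{sec:model}

The Hamiltonian of Ref.~\cite{Dowarah} is the sum of all $3^k\binom Lk$ Pauli strings of weight $k$, with independent Gaussian coefficients of mean $\mu L/[3^{k/2}\binom Lk]$ and variance $\sigma^2L^2/[3^k\binom Lk]$. Rotate each spin so that the direction $(1,1,1)/\sqrt3$ becomes $\hat z$, and call the new Pauli matrices $\tau^x,\tau^y,\tau^z$. By rotation invariance of the centered couplings,
\begin{equation}
H=H_0+V(J),\qquad H_0=\mu L\binom Lk^{-1}\sum_{|S|=k}\tau^z_S .
\end{equation}
Here $\tau_S^z=\prod_{j\in S}\tau_j^z$ and $V(J)=\sum_eJ_e\tau_e$. The label $e$ runs over the strings $\tau_e$ of weight $k$, and the $J_e$ are independent centered Gaussians with the variance above. We write $S_e$ for the support of $e$, and $e\ni i$ for $i\in S_e$.

Let $E_0\le E_1\le\cdots$ be the eigenvalues of $H$. For even $k$, time reversal commutes with $H$ and exchanges the two polarized ground states of $H_0$. We therefore define
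\begin{equation}
\Delta=\begin{cases}E_1-E_0,&k\text{ odd},\\ E_2-E_0,&k\text{ even}.\end{cases}
\end{equation}

If all other spins point up, spin $i$ feels the field
\begin{equation}
h_i=k\mu\hat z+\xi_i .
\end{equation}
The component $\xi_i^a$ is the sum of the $D=\binom{L-1}{k-1}$ couplings whose strings have $\tau^a$ at $i$ and $\tau^z$ at their other sites. Each $\xi_i$ is an isotropic Gaussian vector, with variance
\begin{equation}
\delta^2=k\sigma^2L/3^k
\end{equation}
per component. The only correlations between sites are those of $\xi_i^z$ with $\xi_j^z$, with coefficient $\varrho=(k-1)/(L-1)$.

Throughout, $\eps=(\log L)^{-1/2}$ and $L$ is large. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm over the disorder. The difference of the two lowest eigenvalues of $K$, counted with multiplicity, is $\gap(K)$. Constants $C$ do not depend on $L$ and may change from line to line.

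\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $\mu<0$, and set
\begin{equation}
\sigma_c=|\mu|\sqrt{\frac{k\,3^k}{2L\log L}} .\label{eq:sc}
\end{equation}
If $\sigma=\sigma(L)\ge0$ satisfies $\sigma\sqrt L\to0$, then
\begin{equation}
\Delta-2k|\mu|\Big(1-\frac{\sigma}{\sigma_c}\Big)_+\longrightarrow0
\end{equation}
in probability as $L\to\infty$. For even $k$, also $E_1-E_0\to0$ in probability.
\end{theorem}

To read this formula, note that the largest value of $\xi_i^z$ is close to $\delta\sqrt{2\log L}=k|\mu|\sigma/\sigma_c$.

\subsection*{Part I: Stability of the gap}

Choose an orthonormal basis $|0\rangle,|1\rangle$ at each site. Put $b_j=|0\rangle\langle1|_j$, $n_j=b_j^\dagger b_j$ and $N=\sum_jn_j$. We write $\langle0|B|0\rangle_F$ for the partial expectation of $B$ over the sites in $F$. Given numbers $\theta_j$, let $\theta(F)=\sum_{j\in F}\theta_j$.

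\begin{theorem}\label{thm:stab}
Fix $k\ge2$ and $\gamma,C_0,\eta,p>0$. Let $\omega_j\ge\gamma$, and let $B_e$ be deterministic Hermitian operators on $S_e$ with $\|B_e\|\le C_0$. Suppose that there are $\theta_j\ge1$ with
\begin{gather}
\|\langle0|B_e|0\rangle_{S_e\setminus i}\|\le\eps\,\theta(S_e\setminus i)\quad\text{for all }e\ni i,\label{eq:center}\\
L^{-1}\textstyle\sum_j\exp(\theta_j^2/C_0)\le C_0 .\label{eq:theta}
\end{gather}
Let $g_e$ be independent centered Gaussians of variance $v=\eps^2L^{1-k}$, and
\begin{equation}
K=\sum_j\omega_jn_j+\sum_eg_eB_e .
\end{equation}
Then $\Prob[\gap(K)<\gamma-\eta]\le L^{-p}$ for all $L\ge L_0(k,\gamma,C_0,\eta,p)$.
\end{theorem}

The constant $C_0$ need not be small. Condition \eqref{eq:center} says that the one-body part of the interaction is small, and it excludes the large local fields that drive Theorem~\ref{thm:main}.

Subtracting constants and enlarging $\theta_j$ and $C_0$, we assume that $\langle0|B_e|0\rangle_{S_e}=0$. By Eq.~\eqref{eq:theta}, $\max_j\theta_j\le C\sqrt{\log L}$, and $L^{-1}\sum_je^{a\theta_j}$ is bounded for each fixed $a$. Let $\ell$ and $\beta_0$ be constants, to be chosen at the end, and set
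\begin{equation}
\begin{gathered}
q=\lceil\beta_0\ell^{-1}\log L\rceil,\qquad \beta=q\ell,\\
w=\lceil1/\eps\rceil,\qquad R=\Big\lceil\frac{\log L}{\sqrt{\log\log L}}\Big\rceil .
\end{gathered}
\end{equation}
Thus $q$ and $\beta$ are of order $\eps^{-2}$. Also $e^{CR}=L^{o(1)}$, while $\eps^{R}$ is smaller than every power of $1/L$. Constants in Part I may depend on $\ell$ and $\beta_0$, but they are uniform over $\omega_j\ge\gamma$.

\subsection{Cavity estimates}

For a set $A$ of sites, let $K_A$ be $K$ with the sites of $A$ and all terms meeting $A$ deleted. Let $Z_A=\Tr e^{-\beta K_A}$, with the trace over the remaining sites, and $Z=Z_\emptyset$. The following lemma is proved in Appendix~\ref{app:cavity}.

\begin{lemma}\label{lem:cavity}
Let $A$ be deterministic with $|A|\le\log L$.

(i) Let $1\le y_i\le\log L$, and let $x_e$ be deterministic real numbers with $|x_e|\le\prod_{i\in S_e\cap A}y_i$. Put
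\[
\mathcal Z=\Tr\exp\Big[-\beta\Big(K_A+\sum_{S_e\cap A\neq\emptyset}x_eg_eB_e\Big)\Big],
\]
with the trace over all $L$ sites. Then $\|\mathcal Z/Z_A\|_{12}\le\exp(C\sum_{i\in A}y_i^2)$.

(ii) For each $p'$ there is $C$ such that, for any $j\notin A$, we have $Z_{A\cup j}\le e^{C\theta_j}Z_A$ with probability at least $1-L^{-p'}$.
\end{lemma}

\subsection{Purity and diagrams}

The purity $\mathcal P=\Tr e^{-2\beta K}/Z^2$ is at most the Gibbs weight of a ground state. Hence
\begin{equation}
1-\mathcal P\ge\tfrac12e^{-\beta\gap(K)} .\label{eq:purity}
\end{equation}
Take three copies of the system and write $\mathbf X=X^{(1)}+X^{(2)}+X^{(3)}$. Let $\pi$ exchange copies 2 and 3. For a site $o$, put $O=n_o^{(1)}-n_o^{(2)}$ and
\begin{align*}
G_o&=\Tr[\pi Oe^{-\beta\mathbf K}]\\
&=\Tr(n_oe^{-\beta K})\Tr e^{-2\beta K}-Z\Tr(n_oe^{-2\beta K}).
\end{align*}
Along the family $K+\lambda N$,
\begin{equation}
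\partial_\lambda\mathcal P=2\beta\sum_oG_o/Z^3 .\label{eq:dP}
\end{equation}
We fix $o$ and bound $G_o/Z^3$.

A \emph{cell} is a pair $(j,t)$ of a site and a time $t\in\mathbb Z_q$. Distances between times are measured on this circle. Let $P_j$ project site $j$ onto $|000\rangle$, and let $Q_j=1-P_j$. For complex numbers $z_{e,t}$ define
\begin{equation}
\begin{gathered}
G(z)=\Tr\Big[\pi O\prod_{t=1}^q\big(e^{-\ell\mathbf K(t)}\Lambda_t\big)\Big],\\
K(t)=\sum_j\omega_jn_j+\sum_ez_{e,t}B_e,\qquad\Lambda_t=\prod_j\Lambda_{j,t}.
\end{gathered}
\end{equation}
The \emph{link} $\Lambda_{j,t}$ lies between the cells $(j,t)$ and $(j,t+1)$. It equals $1$, $P_j$ or $Q_j$, and is then called untested, closed or open.

A \emph{diagram} $\Gamma$ is a deterministic choice of links, of weights $x_{e,t}\in[0,1]$, and of a list of \emph{insertions} $(e,t)$, in which repetitions are allowed. Its value is
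\begin{equation}
G_\Gamma=\Big(\prod_{\text{insertions}}\partial_{z_{e,t}}\Big)G\Big|_{z_{e,t}=x_{e,t}g_e}.
\end{equation}
The initial diagram has untested links, unit weights and no insertions, and its value is $G_o$.

A cell $(j,t)$ is \emph{cleared} if $x_{e,t}=0$ for all $e\ni j$. An open link connects its two cells, and an insertion $(e,t)$ connects the cells of $S_e\times\{t\}$. The \emph{cluster} is the connected component of $(o,1)$.

\begin{lemma}\label{lem:cancel}
Suppose that all cells of the cluster are cleared, all links at these cells are tested, and fewer than $q-1$ links are open. Then $G_\Gamma=0$.
\end{lemma}

\begin{proof}
The cluster has no cell at some time $t_0$. Let the inserted variables $z_{e,t}$ vary freely. No term of $K(t)$ then couples the cluster to its complement.

For a permutation $\varsigma$ of the three copies, let $\varsigma_t$ apply it at those sites $j$ for which $(j,t)$ is in the cluster. It commutes with $\mathbf K(t)$. A permutation at site $j$ commutes with $\Lambda_{j,t}$ and is absorbed by $P_j$, and every link leaving the cluster is closed. Hence $\varsigma_t\Lambda_t=\Lambda_t\varsigma_{t+1}$. Since $\varsigma_{t_0}=1$, the product $U=\prod_t(e^{-\ell\mathbf K(t)}\Lambda_t)$ satisfies $\varsigma_1U=U=U\varsigma_1$.

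Write $\pi=\pi_1\pi'$, where $\pi'$ acts on the sites outside the cluster at time 1. Then $G=\Tr[\pi'OU]$. If $\varsigma$ exchanges copies 1 and 2, then $\varsigma_1$ commutes with $\pi'$ and $\varsigma_1O\varsigma_1=-O$. Thus $G=-G$.
\end{proof}

\subsection{Growing the cluster}

Let $A(\Gamma)$ consist of $o$ and all sites of the insertions. We only consider diagrams with at most $2R$ insertions, with $x_{e,t}=1$ whenever $S_e$ avoids $A(\Gamma)$, and with untested links at all sites outside $A(\Gamma)$. Their size is measured by
\begin{equation}
[\Gamma]=e^{-2\theta(A)}\,\|G_\Gamma/Z_A^3\|_2,\qquad A=A(\Gamma).
\end{equation}

By Eq.~\eqref{eq:center}, an insertion is small if $k-1$ of its sites are left alone for a long time. To record this, an insertion $(e,t)$ may carry a \emph{mark}, which is a set $F\subset S_e$ of $k-1$ sites. Marks must obey two rules.
\begin{enumerate}
\item[(M1)] No other insertion within time distance $w$ of $t$ meets $F$.
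\item[(M2)] A site lies in at most two marks. If it lies in two, their times are more than $2w$ apart.
\end{enumerate}
The next lemma is proved in Appendix~\ref{app:bounds}.

\begin{lemma}\label{lem:bounds}
(a) If $|A|\le1+2kR$, and $x_{e,t}=1$ whenever $S_e$ avoids $A$, then $\|G_\Gamma/Z_A^3\|_4\le e^{CR}$.

(b) If $r$ cells $(j,t)$ are cleared, meet no insertion and have $\Lambda_{j,t}$ open, then $[\Gamma]\le e^{CR-\gamma\ell r}$.

(c) If $\Gamma$ has $\nu$ marks, then $[\Gamma]\le e^{CR}\eps^{\nu/2}$.
\end{lemma}

The random signs of the couplings are used in the following step.

\begin{lemma}\label{lem:step}
Fix $p'$. Let $\Gamma$ have at most $2R-2$ insertions, let $i\in A(\Gamma)$, and let $\Gamma_0$ be $\Gamma$ with the cell $(i,t)$ cleared. There are diagrams $\Gamma_1,\Gamma_2$ with
\begin{equation}
[\Gamma]\le[\Gamma_0]+C\eps^{1/4}[\Gamma_1]+C[\Gamma_2]+L^{-p'} .\label{eq:step}
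\end{equation}
Both arise from $\Gamma$ by lowering weights and adding one or two insertions. The diagram $\Gamma_1$ has at most $4k$ fewer marks than $\Gamma$, and $\Gamma_2$ has at least one more mark than $\Gamma$.
\end{lemma}

\begin{proof}
Put $A=A(\Gamma)$. Let $\Gamma^\alpha$ be $\Gamma$ with $x_{e,t}$ multiplied by $\alpha\in[0,1]$ for all $e\ni i$. Then
\[
\frac{G_\Gamma-G_{\Gamma_0}}{Z_A^3}=\int_0^1\sum_{e\ni i}g_eU_e\,d\alpha,\quad U_e=x_{e,t}\frac{G_{\Gamma^\alpha+(e,t)}}{Z_A^3},
\]
where $+(e,t)$ adds an insertion. Gaussian integration by parts gives
\begin{multline*}
\Big\|\sum_e(g_eU_e-v\partial_eU_e)\Big\|_2^2\\
=v\sum_e\|U_e\|_2^2+v^2\sum_{e,f}\E\big[\partial_fU_e\overline{\partial_eU_f}\big],
\end{multline*}
where $e,f\ni i$ and $\partial_f=\partial/\partial g_f$. Since $i\in A$, the denominator $Z_A$ does not depend on $g_f$. So $\partial_fU_e$ is a sum over $t'\in\mathbb Z_q$ of $G_{\Gamma^\alpha+(e,t)+(f,t')}/Z_A^3$, with coefficients in $[0,1]$.

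There are at most $C\eps^2/v$ labels $e\ni i$, and $\eps^2q\le C$. Therefore
\begin{equation}
\Big\|\sum_eg_eU_e\Big\|_2\le C\eps I_1+CI_2+CI_3 .\label{eq:three}
\end{equation}
Here $I_1$ is the root mean square over $e$ of $\|G_{\Gamma'}/Z_A^3\|_2$ with $\Gamma'=\Gamma^\alpha+(e,t)$. Likewise $I_2$ is the root mean square over $(e,f,t')$ with $\Gamma'=\Gamma^\alpha+(e,t)+(f,t')$, and $I_3$ is the same with $f=e$.

We now change the denominator. For each such $\Gamma'$ put $A'=A(\Gamma')$. Apply Lemma~\ref{lem:cavity}(ii) at most $2k$ times. On the exceptional event use H\"older's inequality and Lemma~\ref{lem:bounds}(a). This gives
\[
e^{-2\theta(A)}\|G_{\Gamma'}/Z_A^3\|_2\le e^{C\theta(A'\setminus A)}[\Gamma']+L^{-p'-1}.
\]
By Eq.~\eqref{eq:theta}, the factor $e^{C\theta(A'\setminus A)}$ has bounded fourth moment in each of the three averages.

Call $(e,f,t')$ \emph{generic} if $S_e\cap A=S_f\cap A=\{i\}$, and $t'$ is more than $2w$ away from $t$ and from the times of the marks containing $i$. In $I_2$ and $I_3$, the fraction of other triples is $O(|A|/L+w/q)=O(\eps)$. By Cauchy--Schwarz, their contribution carries the coefficient $C\eps^{1/4}$. Let $\Gamma_1$ maximize $[\Gamma']$ over $\alpha$, single insertions and nongeneric triples. Let $\Gamma_2$ maximize it over $\alpha$ and generic triples. This proves Eq.~\eqref{eq:step}.

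It remains to assign marks. Erase those for which (M1) now fails. By (M2) there are at most $4k$ of them. For a generic triple only marks containing $i$ are at risk: $(f,t')$ erases none and $(e,t)$ erases at most one. In that case we add the marks $S_e\setminus i$ at time $t$ and $S_f\setminus i$ at time $t'$. They obey both rules because their sites lie outside $A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

Start from the initial diagram and repeat the following step. If the cluster has an uncleared cell, apply Lemma~\ref{lem:step} to it. Otherwise, if a link at a cell of the cluster is untested, split it as $1=P_j+Q_j$ and use the triangle inequality. Stop a branch as soon as it has $q-1$ open links, or has made $R$ steps of type $\Gamma_1$ or $\Gamma_2$. A branch that runs out of steps earlier has value zero by Lemma~\ref{lem:cancel}.

The cluster has at most $q+2kR$ cells. Each is cleared at most once and has two links, so a branch has at most $R+3(q+2kR)\le4q$ steps. The tree of branches thus has at most $e^{5q}$ nodes. The product of the coefficients along a branch is at most $e^{CR}$.

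\emph{Branches with $q-1$ open links.} Links are tested only when the whole cluster is cleared. So both cells of each of the first $q-2$ open links are cleared. At most $2kR$ cells meet an insertion. Lemma~\ref{lem:bounds}(b) bounds the contribution of the branch by $e^{CR-\gamma\beta}$.

\emph{Branches with $R$ insertion steps.} Let $r_1$ steps have type $\Gamma_1$ and $r_2=R-r_1$ have type $\Gamma_2$. There are $\nu\ge\max(0,r_2-4kr_1)$ marks, so
\[
\frac{r_1}4+\frac\nu2\ge\frac{r_1}4+\frac{r_2-4kr_1}{20k}\ge\frac R{20k}.
\]
By Lemma~\ref{lem:bounds}(c), the contribution is at most $e^{CR}\eps^{R/(20k)}\le e^{-\gamma\beta}$.

Taking $p'=\gamma\beta_0+1$, we find that the initial diagram has $[\Gamma]\le e^{5q+CR-\gamma\beta}$. Now use Lemma~\ref{lem:cavity}(ii) with $A=\emptyset$, together with $|G_o|\le Z^3$ and $\theta_o=o(q)$. We obtain
\begin{equation}
\|G_o/Z^3\|_2\le e^{-(\gamma-6/\ell)\beta}.
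\end{equation}

This bound holds for $K+\lambda N$, uniformly in $\lambda\ge0$. By Lemma~\ref{lem:gauss} below, $\|\sum_eg_eB_e\|\le L$ with probability at least $1-e^{-L}$. On that event $1-\mathcal P\le e^{-L}$ at $\lambda=L^2$. Integrating Eq.~\eqref{eq:dP} from $0$ to $L^2$ gives $\E[1-\mathcal P]\le L^4e^{-(\gamma-6/\ell)\beta}$ at $\lambda=0$. Equation~\eqref{eq:purity} and Markov's inequality yield
\[
\Prob[\gap(K)<\gamma-\eta]\le2L^4e^{-(\eta-6/\ell)\beta}.
\]
The choice $\ell=12/\eta$ and $\beta_0=2(p+5)/\eta$ completes the proof. \hfill$\square$

\subsection*{Part II: Energy gap and critical disorder}

We now prove Theorem~\ref{thm:main}. Its hypothesis says that $\delta\to0$. Passing to subsequences, we assume that $\sigma/\sigma_c\to s\in[0,\infty]$, and we put $h_*=k|\mu|(1-s)_+$. We must show that $\Delta\to2h_*$. Below, $\eta>0$ is small and fixed, and constants may depend on it.

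\subsection{Restriction to one well}

Let $m=L^{-1}\sum_j\tau_j^z$, and let $M_i$ be the average of $\tau_S^z$ over the $(k-1)$-sets $S$ that avoid $i$. Then
\begin{equation}
H_0=\mu Lm^k+O(1-m),\quad M_i=m^{k-1}+O(1/L).\label{eq:poly}
\end{equation}
Indeed, $k$ independent uniform sites contain a repetition with probability $O(1/L)$. Conditionally on a repetition, or on none, their spin product has mean $1-O(1-m)$.

Put $\kappa=(\delta+\eps)^{1/2}$. Let $\mathcal D=\mathbb C^2\otimes\mathcal D'$ be spanned by the configurations with at most $\kappa L$ down spins among the sites $2,\dots,L$. Let $\overline{\mathcal D}$ be its image under time reversal. A subscript $\mathcal D$ denotes compression to $\mathcal D$. Appendix~\ref{app:local} proves the following.

\begin{lemma}\label{lem:well}
Let $W$ be a Hermitian sum of terms on at most $k$ sites, with $\|W\|\le C\kappa^2L$. The three lowest eigenvalues of $H_0+W$ change by $o(1)$ under compression to $\mathcal D$ for odd $k$, and to $\mathcal D\oplus\overline{\mathcal D}$ for even $k$. Those of $-\lambda_1Lm+W$, with $C^{-1}\le\lambda_1\le C$, change by $o(1)$ under compression to $\mathcal D$.
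\end{lemma}

By Lemma~\ref{lem:gauss}, $\|V(J)\|\le C\delta L$ with probability tending to one. For even $k$, the compression of $H$ to $\mathcal D\oplus\overline{\mathcal D}$ has two uncoupled blocks, and they have the same spectrum by time reversal. This proves the statement about $E_1-E_0$. For every $k$ it gives
\begin{equation}
\Delta=\gap(H_{\mathcal D})+o(1).\label{eq:well}
\end{equation}

\subsection{Upper bound from the weakest field}

Let $\mathcal E_i$ be the event $|h_i|\le h_*+\eta$, and let $\mathcal N$ count the sites at which it occurs. We claim that $\mathcal N/\E\mathcal N\to1$ in probability. If $s=0$, this holds because $\Prob(\mathcal E_1)\to1$.

If $s>0$, then $\mathcal E_1$ contains a ball of fixed radius on which $|\xi_1|\le k|\mu|\min(s,1)-\eta/2$. Hence $\Prob(\mathcal E_1)\ge L^{-1+c}$ for some $c>0$. On $\mathcal E_1\cap\mathcal E_2$ we have $|\xi_1|,|\xi_2|\le C\delta\sqrt{\log L}$. There the joint density of $\xi_1,\xi_2$ is $1+O(\varrho\log L)$ times the product of their densities. Chebyshev's inequality proves the claim.

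By permutation symmetry, it follows that
\[
\Prob[\Delta>2h_*+3\eta]\le o(1)+2\Prob[\Delta>2h_*+3\eta\mid\mathcal E_1].
\]
Conditionally on $\xi_1$, the Hamiltonian has the law of
\begin{equation}
H'+\tau_1\cdot\phi+\tau_1\cdot(h_1-\xi_1')M_1 .\label{eq:cond}
\end{equation}
Here $H'$ collects the terms that avoid site 1. The operator $\tau_1\cdot\phi=\sum_a\tau_1^a\phi^a$ is an unconditioned copy of the random terms containing site 1, and $\xi_1'$ is its local field. On $\mathcal E_1$ the last term has norm at most $h_*+\eta+o(1)$ in probability, and Eq.~\eqref{eq:well} remains valid. So it suffices to show that
\begin{equation}
\E\gap\big((H'+\tau_1\cdot\phi)_{\mathcal D}\big)\le C\delta .\label{eq:soft}
\end{equation}

Write $\mathsf e(\cdot)$ for the lowest eigenvalue after compression to $\mathcal D'$, and let $\psi$ be a ground state of the compressed $H'$. The trial space $\mathbb C^2\otimes\psi$ bounds the second eigenvalue in Eq.~\eqref{eq:soft} by $\mathsf e(H')+|\av\phi_\psi|$. By independence, $\E|\av\phi_\psi|\le C\delta$. By concavity, the first eigenvalue is at least $\frac13\sum_a\min_\pm\mathsf e(H'\pm3\phi^a)$. Each difference $\mathsf e(H')-\mathsf e(H'\pm3\phi^a)$ is at least $-3|\av\phi_\psi|$. Thus Eq.~\eqref{eq:soft} follows from
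\begin{equation}
\E\,\mathsf e(H'+3\phi^a)\ge\E\,\mathsf e(H')-C\delta .\label{eq:nine}
\end{equation}

To prove this, write $H'=f+V'$. The deterministic part $f$ is a function of the number of down spins, and it is increasing up to $\kappa L$. Adjoin nine new spins. Apply the same $f$ to the total number of down spins, and extend $V'$ to an operator $\tilde V$ with identically distributed couplings on all $k$-sets. Let $\tilde{\mathsf e}$ be the ground energy of $f+\tilde V$ compressed to at most $\kappa L$ down spins.

Freezing the new spins in the up direction produces $H'$, nine independent copies of $\phi^a$, and an independent centered remainder. The copies add up to $3\phi^a$ in law. Jensen's inequality then gives $\E\tilde{\mathsf e}\le\E\,\mathsf e(H'+3\phi^a)$.

Conversely, monotonicity of $f$ gives $\tilde{\mathsf e}\ge\mathsf e(H')+\av{\tilde V-V'}$, where the average is over the normalized ground-space projection. By symmetry, every $k$-set contributes equally to $\E\av{\tilde V}$. A fraction $O(1/L)$ of these sets meets the new spins, so $|\E\av{\tilde V-V'}|\le C\E\|\tilde V\|/L\le C\delta$. This proves Eq.~\eqref{eq:nine}. Hence $\Delta\le2h_*+3\eta$ with probability tending to one.

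\subsection{Lower bound below the critical disorder}

Now let $s<1$, so that $\delta\le C\eps$ and $\kappa$ is of order $\eps^{1/2}$.

\emph{Separating the local fields.} Write $\xi=\Xi J$, and let $\Pi$ be the orthogonal projection onto the row space of the linear map $\Xi$. With an independent copy $\tilde J$ of $J$, put $J'=(1-\Pi)J+\Pi\tilde J$. Then $J'$ has the law of $J$ and is independent of $\xi$. Set $\xi'=\Xi J'$ and $d=\xi-\xi'$. From $J=J'+\Xi^T(\Xi\Xi^T)^{-1}d$ we get
\[
V(J)=V(J')+\sum_i\tilde d_i\cdot\tau_iM_i ,
\]
where $\tilde d_i^{x,y}=d_i^{x,y}$ and $\tilde d_i^z=(d_i^z-\frac\varrho k\sum_jd_j^z)/(1-\varrho)$.

Gaussian tails, Markov's inequality and Lemma~\ref{lem:gauss} show that the following hold with probability at least $1-\eta$:
\begin{equation}
\max_j|\xi_j|\le k|\mu|s+o(1),\quad\frac1L\sum_je^{|\xi_j|^2/(C\eps^2)}\le C,\label{eq:good}
\end{equation}
the same bounds for $\xi'$, and $\|V(J')\|\le C\eps L$. We work on this event. In particular $\sum_j|d_j|\le C\eps L$.

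The constant part of $\tilde d_i^z$ replaces $\mu$ by some $\mu'=\mu+O(\eps)$, because $H_0=\mu\sum_i\tau_i^zM_i$. Put $X=\sum_jd_j\cdot\tau_j$. By Eq.~\eqref{eq:poly},
\begin{equation}
H_{\mathcal D}=\big(\mu'Lm^k+V(J')+\tfrac12\{X,m^{k-1}\}\big)_{\mathcal D}+o(1).\label{eq:coll}
\end{equation}

\emph{The linear family.} Consider
\[
K^\lambda=-\lambda_1Lm+V(J')+\lambda_2X
\]
on the box $|\lambda_1-k|\mu||\le2\eta$, $|\lambda_2-1|\le2C_1\eps$, where $C_1$ is fixed below. Condition only on $\xi$, assuming Eq.~\eqref{eq:good}. Let $|0\rangle_j$ be the ground state of $(\lambda_2\xi_j-\lambda_1\hat z)\cdot\tau_j$. It lies within $C|\xi_j|$ of the up state, and its gap is $\omega_j\ge2h_*-5\eta$. Up to a constant, the rest of $K^\lambda$ is $\sum_eJ_e'B_e$ with
\[
B_e=\tau_e-\lambda_2\sum_{i\in S_e}\av{\tau_e}_{S_e\setminus i}+(k-1)\av{\tau_e}_{S_e},
\]
where these partial expectations are taken in up states.

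For $\lambda_2=1$ we have $\av{B_e}_{S_e\setminus i}=0$. So Eqs.~\eqref{eq:center} and \eqref{eq:theta} hold with $\theta_j=C(1+|\xi_j|/\eps)$. The variance of $J'_e$ is at most $Cv$, and the ratio can be absorbed into $B_e$. Apply Theorem~\ref{thm:stab} with $p=5$ on a net of mesh $L^{-2}$, and use $\|\partial_\lambda K^\lambda\|\le CL$. Outside a further event of vanishing probability,
\begin{equation}
\gap(K^\lambda)\ge2h_*-7\eta\quad\text{on the whole box}.\label{eq:box}
\end{equation}

\emph{Linearization.} We compare Eq.~\eqref{eq:coll} with one member of this family, in the manner of the approximating-Hamiltonian method \cite{Bogoliubov}. Let $\bar m$ and $\bar X$ be the ground-state expectations for $K^\lambda$. They are continuous in $\lambda$ by Eq.~\eqref{eq:box}. Comparison with the all-up state gives $1-\bar m\le C\eps$, and $|\bar X|\le C\eps L$, with $C$ independent of $C_1$. For large $C_1$, the map
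\[
\lambda\mapsto\big(-k\mu'\bar m^{k-1}-(k-1)\bar m^{k-2}\bar X/L,\ \bar m^{k-1}\big)
\]
sends the box into the concentric box of half the size. Brouwer's theorem gives a fixed point.

At this point, let $K_*$ be $K^\lambda$ minus its ground energy, and put $Y_1=L(m-\bar m)$ and $Y_2=X-\bar X$. Taylor expansion shows that the operator in parentheses in Eq.~\eqref{eq:coll} equals a constant plus $K_*+\mathcal R$. The remainder $\mathcal R$ is the sum of a function of $m$ bounded by $CY_1^2/L$ and of $\frac12\{Y_2,m^{k-1}-\bar m^{k-1}\}$. Hence
\begin{equation}
\pm\mathcal R\le CL^{-1}\big(\kappa^{-1/2}Y_1^2+\kappa^{1/2}Y_2^2\big).\label{eq:rem}
\end{equation}
We bound these squares with the following lemma, proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:fluct}
Let $K_*$ and $Y$ be Hermitian. Suppose that $\|[Y,[Y,K_*]]\|\le\chi$, and that $K_*\ge uY-\chi u^2$ for $|u|\le u_0$. Then $\av{Y^2}\le4\chi\av{K_*+1}$ in every state supported where $|Y|\le2\chi u_0$.
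\end{lemma}

Suppose that $Y$ is a sum of single-site terms of bounded norm, and $W$ is a sum of terms on at most $k$ sites. Then $e^{itY}We^{-itY}$ has bounded frequencies, so Bernstein's inequality gives $\|[Y,[Y,W]]\|\le C\|W\|$. Since $Y_1$ commutes with $m$, the double commutator with $K^\lambda$ is at most $C\eps L$ for $Y_1$ and at most $CL$ for $Y_2$.

The ground energy of $K_*-uY$ and its first derivative vanish at $u=0$. In terms of the eigenstates at $u$, its second derivative is
\[
-2\sum_{r>0}\frac{|Y_{0r}|^2}{E_r-E_0}\ge-\frac{\|[Y,[Y,K_*]]\|}{(2h_*-7\eta)^2},
\]
as long as we stay in the box. So Lemma~\ref{lem:fluct} applies to all states in $\mathcal D$. For $Y_1$ take $u_0=\eta$ and $\chi=2\kappa L/\eta$. For $Y_2$ take $u_0=C_1\eps$ and $\chi=CL$.

Equation~\eqref{eq:rem} now gives $\pm\mathcal R_{\mathcal D}\le C\kappa^{1/2}(K_*+1)_{\mathcal D}$. By Lemma~\ref{lem:well}, the lowest eigenvalue of $(K_*)_{\mathcal D}$ is $o(1)$. Its second eigenvalue is at least $2h_*-7\eta$. The min-max principle and Eq.~\eqref{eq:well} give $\Delta\ge2h_*-8\eta$ with probability at least $1-\eta-o(1)$. Since $\eta$ is arbitrary, Theorem~\ref{thm:main} follows. \hfill$\square$

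\section{Conclusions and outlook}

For fixed $k\ge2$, $\mu<0$ and $\sigma=o(L^{-1/2})$, we have shown that $\Delta/(2k|\mu|)$ follows the single curve $(1-\sigma/\sigma_c)_+$. Small locality thus does have a universal gap scaling. The gap closes while the ground state is still almost fully polarized.

The threshold \eqref{eq:sc} is not small at the sizes reached by exact diagonalization. At $L=10$ it equals $0.63|\mu|$ for $k=2$ and $1.33|\mu|$ for $k=3$. This may explain why the numerics of Ref.~\cite{Dowarah} are compatible with $\sigma_c\sim|\mu|$.

Our proof gives no useful rate of convergence, and it does not determine how fast the gap vanishes above $\sigma_c$. It does not cover $\sigma$ of order $L^{-1/2}$ or larger, or localities that grow with $L$. Since Eq.~\eqref{eq:sc} grows exponentially in $k$, we expect the rare-field mechanism to give way to a collective one at some slowly growing locality.

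\appendix

\section{Proof of the cavity estimates}\label{app:cavity}

The first lemma is a standard use of the method of Ref.~\cite{AW}.

\begin{lemma}\label{lem:gauss}
Let $Y_1,\dots,Y_r$, with $r\le L$, be independent operators on at most $L$ qubits. Suppose that each is a combination of Hermitian operators $A_l$ with independent standard Gaussian coefficients, where $\sum_l\|A_l\|^2\le u$. Then $\|\sum_jY_j^2\|\le12uL$ with probability at least $1-e^{-L}$, and also in expectation.
\end{lemma}

\begin{proof}
Wick's formula gives $\|\E Y_j^{2n}\|\le(2n-1)!!\,u^n$, so $\|\E e^{Y_j^2/4u}\|\le\sqrt2$. Repeated use of the Golden--Thompson inequality gives $\E\Tr\exp(\sum_jY_j^2/4u)\le2^{3L/2}$. Apply the Markov and Jensen inequalities.
\end{proof}

Call a Hermitian operator $W$ \emph{regular} if
\begin{equation}
\sum_j\big\{[W,b_j]^\dagger,[W,b_j]\big\}\le C\eps^2L .
\end{equation}
Let $W=\sum_eg_eW_e$, with $W_e$ Hermitian and supported in $S_e$. If $v\sum_{e\ni j}\|W_e\|^2\le C\eps^2$ at every site $j$ of the system, then $W$ is regular with probability at least $1-3ke^{-L}$. To see this, split $i[W,\tau_j^a]$ into $k$ sums according to the position of $j$ in $S_e$. For a fixed position and a fixed $a$, these sums are independent for different $j$, and Lemma~\ref{lem:gauss} applies.

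For the Gibbs state $\rho$ of a Hamiltonian $K'$, the Duhamel inner product is $(X,Y)=\int_0^1\Tr(\rho^uX^\dagger\rho^{1-u}Y)\,du$. It satisfies \cite{DLS}
\begin{gather*}
|\av X|^2\le(X,X)=(X^\dagger,X^\dagger)\le\tfrac12\av{\{X^\dagger,X\}},\\
\beta(X,[K',X])=\av{[X^\dagger,X]} .
\end{gather*}
A \emph{monomial} of degree $r$ is a product of $r$ factors $b$, $b^\dagger$ or $n$ on distinct sites.

\begin{lemma}\label{lem:dilute}
Let $K'=\sum_j\omega_jn_j+W$ act on a subset of the sites, with $W$ regular. In its Gibbs state at inverse temperature $\beta$, the sums over monomials $M$ of degree $r\le k$ satisfy
\begin{align}
\textstyle\sum_M(M,M)&\le C\eps^2L^r&&(r\ge1),\label{eq:d1}\\
\textstyle\sum_M|\av M|^2&\le C\eps^4L^r&&(r\ge2).\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
The inequality $x\log(x/y)\ge x-y$, applied to Gibbs weights, gives $\av{b_j^\dagger[K',b_j]}\ge-1/\beta$. Thus $\gamma\av{n_j}\le1/\beta+|\av{b_j^\dagger[W,b_j]}|$. Summing over $j$ and using Cauchy--Schwarz, we get $\av N\le C\eps^2L$.

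If $M$ is neither a product of $b$'s nor a product of $b^\dagger$'s, then both $M^\dagger M$ and $MM^\dagger$ are at most the sum of $n_j$ over its sites. This gives Eq.~\eqref{eq:d1} for such $M$.

Next let $M=b_{j_1}\cdots b_{j_r}$, which also covers its adjoint. We have $(\sum_l\omega_{j_l})M=[W,M]-[K',M]$. Taking the inner product with $M$ gives
\[
(M,M)\le C/\beta+C([W,M],[W,M]).
\]
Expand the commutator into $r$ terms $U[W,b_{j_l}]U'$, where $U$ and $U'$ are contractions that do not depend on $j_l$. Bound the inner product by the anticommutator, sum over $j_l$ first, and use regularity. This proves Eq.~\eqref{eq:d1}.

For $a\in\{b,b^\dagger,n\}$, the Gram matrix $\av{a_ja_l^\dagger}$ has norm at most $1+\av N$. For $a\ne b$ this holds because its trace is $\av N$. For $a=b$, it differs from the positive matrix $\av{b_l^\dagger b_j}$ by the diagonal entries $1-2\av{n_j}$. Hence, for any $Y$,
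\[
\textstyle\sum_j|\av{a_jY}|^2\le(1+\av N)\av{Y^\dagger Y}.
\]
For $r\ge2$, after taking an adjoint if necessary, $M=a_jY$ where $Y$ contains a factor $b_l$ or $n_l$. Then $Y^\dagger Y\le n_l$, and Eq.~\eqref{eq:d2} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}(i)]
For Hermitian $W_e$, let
\[
\mathcal Z(u)=\Tr\exp\Big[-\beta\Big(K_A+\sqrt u\sum_{S_e\cap A\ne\emptyset}g_eW_e\Big)\Big],
\]
and let $\Theta_u=\mathcal Z(u)/\mathcal Z(0)$. For $r\ge1$, Gaussian integration by parts gives
\begin{equation}
\frac d{du}\E\Theta_u^r\le\frac{r^2\beta^2v}2\,\E\Big[\Theta_u^r\sum_e(W_e,W_e)\Big],\label{eq:interp}
\end{equation}
with the inner product of the interpolating Hamiltonian. In particular, for $u\le1$,
\begin{equation}
\E\Theta_u^r\le\exp\Big(r^2\beta^2v\sum_e\|W_e\|^2\Big).\label{eq:crude}
\end{equation}

Split the perturbation in $\mathcal Z$ into five parts. One part holds the terms with $|S_e\cap A|\ge2$. For $S_e\cap A=\{i\}$, write $B_e=\sum_a\tau_i^a\otimes B_e^a$ with $\tau^a\in\{1,\tau^x,\tau^y,\tau^z\}$, and form one part for each $a$. By convexity of $\Tr\exp$, it suffices to treat each part alone, multiplied by 5.

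For the first part, the exponent in Eq.~\eqref{eq:crude} is at most $(\log L)^C/L$, and $\mathcal Z(0)=2^{|A|}Z_A$. This gives the required bound.

In each of the other parts, the operators $\tau_i^a$ with $i\in A$ are conserved. The trace is a sum of $2^{|A|}$ traces over the sites outside $A$, each with $W_e=\pm5x_eB_e^a$ and $\mathcal Z(0)=Z_A$. Expand $B_e^a$ in monomials. By Eq.~\eqref{eq:center}, its constant term is at most $\eps\theta(S_e\setminus i)$ in modulus. When the random part of the interpolating Hamiltonian is regular, Eq.~\eqref{eq:d1} therefore gives
\[
v\sum_e(W_e,W_e)\le C\eps^4\sum_{i\in A}y_i^2 .
\]
Regularity fails with probability at most $3ke^{-L}$. By Cauchy--Schwarz and Eq.~\eqref{eq:crude}, that event contributes $o(1)$ to Eq.~\eqref{eq:interp}. Since $\beta^2\eps^4\le C$, Gronwall's inequality with $r=12$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}(ii)]
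In the Gibbs variational principle, use $|0\rangle\langle0|_j$ tensored with the Gibbs state of $K_{A\cup j}$. This gives
\[
\log Z_A\ge\log Z_{A\cup j}-\beta\sum_eg_e\av{B'_e},\qquad B'_e=\langle0|B_e|0\rangle_j,
\]
where $e\ni j$ and $S_e$ avoids $A$. These $g_e$ are independent of $K_{A\cup j}$.

The operator $B_e'$ has no constant term. By Eq.~\eqref{eq:center}, its monomials of degree one at a site $l$ have coefficients at most $C\eps\theta(S_e\setminus l)$. Its other coefficients are bounded. When the random part of $K_{A\cup j}$ is regular, Lemma~\ref{lem:dilute} thus bounds the conditional variance of the Gaussian sum by $C\eps^6\theta_j^2$. The claim follows because $\beta\eps^3\sqrt{\log L}\le C$.
\end{proof}

\section{Bounds on a single diagram}\label{app:bounds}

We prove Lemma~\ref{lem:bounds}. Give each insertion $(e,t)$ its own complex variable $u$, add $u\mathbf B_e$ to $\mathbf K(t)$, and compute the derivative by Cauchy's formula on the circle $|u|=1/\|\mathbf B_e\|$.

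The operators $\pi$, $O$ and $\Lambda_t$ are contractions. Apply H\"older's inequality to the trace, with the Schatten $q$-norm for each of the $q$ exponentials. In any such norm, $e^X$ is no larger than $e^{(X+X^\dagger)/2}$ (Theorem IX.3.1 of Ref.~\cite{Bhatia}). Finally, drop the nonnegative terms $\omega_jn_j$ with $j\in A$. We obtain
\begin{equation}
|G_\Gamma|\le\prod_{\text{insertions}}\big(e^\ell\|\mathbf B_e\|\big)\prod_{t=1}^q\mathcal Z_t^{3/q},\label{eq:holder}
\end{equation}
where $\mathcal Z_t$ is the trace in Lemma~\ref{lem:cavity}(i) with weights $x_{e,t}$. The same bound holds for complex weights on terms meeting $A$, with their real parts in $\mathcal Z_t$. H\"older's inequality over the disorder gives
\begin{equation}
\Big\|\prod_t(\mathcal Z_t/Z_A)^{3/q}\Big\|_4\le\exp\Big(\frac Cq\sum_t\sum_{i\in A}y_{i,t}^2\Big),\label{eq:holder2}
\end{equation}
where the $y_{i,t}$ dominate the weights at time $t$ as in that lemma.

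\emph{Part (a).} Take $y_{i,t}=1$.

\emph{Part (b).} At each of the $r$ cells, the factor $e^{-\ell\omega_j\mathbf n_j}$ splits off from the exponential. Its product with $Q_j$ has norm at most $e^{-\gamma\ell}$. Extract these factors before applying Eq.~\eqref{eq:holder}, which does not use the on-site terms in $A$.

\emph{Part (c).} The \emph{window} of a mark $F$ at time $t'$ is the set of times within distance $w$ of $t'$. For each mark introduce a complex variable $\zeta$, and multiply $x_{e,t}$ by $\zeta$ whenever $S_e$ meets $F$ and $t$ is in the window. The value of the diagram is an entire function $\Phi(\zeta)$. Write $\Phi(1)=\Phi(0)+[\Phi(1)-\Phi(0)]$ for every mark. This produces $2^\nu$ terms, and we show that each mark gives a small factor in each of them.

The difference $\Phi(1)-\Phi(0)$ is an integral of $\Phi$ over $|\zeta|=\eps^{-1/2}$, against a measure of total variation at most $2\eps^{1/2}$. By (M2), marks whose windows share a time are disjoint. So we may take $y_{i,t}=\eps^{-1/2}$ when $i$ is in a mark whose window contains $t$, and $y_{i,t}=1$ otherwise. The exponent in Eq.~\eqref{eq:holder2} is then at most $C|A|[1+w/(q\eps)]\le CR$.

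At $\zeta=0$, rule (M1) shows that every factor in the window, except the marked insertion, commutes with $\boldsymbol\Omega=\sum_{j\in F}\omega_j\mathbf n_j$. This includes $\pi$, $O$ and the links. Move the factors $e^{-\ell\boldsymbol\Omega}$ from the $w$ time steps on either side onto the insertion. By Duhamel's formula, this replaces $\mathbf B_e$ by $e^{-w\ell\boldsymbol\Omega}\mathbf B_ee^{-w\ell\boldsymbol\Omega}$. Now $e^{-w\ell\boldsymbol\Omega}$ is within $e^{-\gamma w\ell}\le C\eps$ of $\prod_{j\in F}P_j$. By Eq.~\eqref{eq:center}, the new insertion has norm at most $C\eps\theta(F)\le C\eps e^{\theta(F)}$. Equation~\eqref{eq:holder} holds with this norm, since only on-site terms in $A$ have been removed.

By (M2), the sum of $\theta(F)$ over all marks is at most $2\theta(A)$, which the prefactor in $[\Gamma]$ cancels. Minkowski's inequality over the contours and the $2^\nu$ terms gives $[\Gamma]\le e^{CR}\eps^{\nu/2}$. \hfill$\square$

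\section{Localization in collective variables}\label{app:local}

Both proofs are versions of IMS localization \cite{CFKS}.

\begin{proof}[Proof of Lemma~\ref{lem:well}]
Call the Hamiltonian $\mathcal H$. Its wells are the all-up configuration and, for $H_0$ with even $k$, the all-down configuration. Choose functions $\varphi_1,\varphi_2$ of the number of down spins, with $\varphi_1^2+\varphi_2^2=1$ and Lipschitz constant $C/(\kappa L)$. We require $\varphi_1=1$ within $\kappa L/2$ flips of a well, and $\varphi_1=0$ beyond $\kappa L$ flips from the wells. Then
\[
\mathcal H=\sum_a\varphi_a\mathcal H\varphi_a+\tfrac12\sum_a[\varphi_a,[\varphi_a,W]] .
\]
Split $W$ according to the change in the number of down spins. There are $2k+1$ components, each of norm at most $\|W\|$. So the last sum has norm at most $C\|W\|/(\kappa L)^2=o(1)$.

On the range of $\varphi_2$, the operator $\mathcal H$ exceeds the deterministic well energy by at least $\kappa L/C$. The three lowest eigenvalues of the compression exceed it by at most $C+\|W\|=o(\kappa L)$. The min-max principle, applied through the isometry $\psi\mapsto(\varphi_1\psi,\varphi_2\psi)$, shows that compression raises these eigenvalues by at most $o(1)$. It cannot lower them.
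\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Let $\varphi^2$ be the centered Gaussian density of variance $\chi$, and let $t$ be a centered Gaussian of variance $1/(4\chi)$. Comparing matrix elements in an eigenbasis of $Y$, and then using Taylor's formula, we get
\[
\int\varphi(Y-y)K_*\varphi(Y-y)\,dy=\E_t\,e^{itY}K_*e^{-itY}\le K_*+\tfrac18 .
\]
Inside the integral use $K_*\ge uY-\chi u^2$, where $u=u(y)$ is the point of $[-u_0,u_0]$ nearest to $y/(2\chi)$. The resulting lower bound is a function of $Y$. At an eigenvalue $x$ with $|x|\le2\chi u_0$, it equals
\[
\frac{x^2}{4\chi}-\chi\int\varphi(x-y)^2\Big(u(y)-\frac x{2\chi}\Big)^2dy\ge\frac{x^2}{4\chi}-\frac14 .
\]
This proves the lemma.
\end{proof}

\end{document}
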